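# When Is Dynamic Barrier Regularization Harmless? Saddle Avoidance in Lexicographic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic barrier method of Gong, Liu and Liu (2021) decreases a regularizer $f$ while forcing a loss $g$ to descend. We ask whether $f$ can nevertheless steer the method into a saddle point of $g$, and study this for the continuous-time flow with smooth $f$ and $g$. Almost every trajectory avoids all Morse–Bott strict saddles at which $\nabla^2g\,\nabla f\neq0$. The condition is exact: every indefinite Hessian and every gradient in its kernel are realized by saddles that attract an open set. Without Morse–Bott regularity, a lexicographic KKT limit with $\nabla f\ne0$ almost surely has at most one negative Hessian eigenvalue, and one can occur. We also prove second-order optimality for $f$ at Morse–Bott limits with $\nabla f\neq 0$ that are reached in infinite time.

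## 1 Introduction

Lexicographic optimization selects, among the minimizers of a loss $g$, one that minimizes a regularizer $f$:
$$\min_\theta f(\theta)\quad\text{s.t.}\quad\theta\in\arg\min g .$$
Gong et al. (2021) follow the direction closest to $-\nabla f$ that decreases $g$ at a prescribed rate. They call the resulting regularization *harmless*, since $f$ cannot prevent the descent of $g$.

For a non-convex loss, however, descent may end at a saddle. Gradient flow avoids strict saddles from almost every initial point, and a harmless regularizer should preserve this property. Does it?

The usual stable manifold argument does not apply. Near a critical point of $g$, the multiplier is typically unbounded and the velocity is discontinuous. The regularizer moves the parameter at a speed of order one while $\nabla g$ vanishes, so a saddle can be reached in finite time.

**Contributions.** We give an exact criterion, in terms of $\nabla f$ and $\nabla^2g$, for the avoidance of Morse–Bott saddles (Theorems 3.1 and 3.4). We prove a weaker guarantee at arbitrary KKT points with $\nabla f\neq0$, where full avoidance is false (Theorems 3.2 and 3.4). We also show that dropping the sign constraint on the multiplier creates robust traps, whereas a steeper barrier makes every strict saddle avoidable. The main step is to prove that the direction of $\nabla g$ converges and then to analyze each possible limit.

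## 2 Background: The Dynamic Barrier Flow

Let $f,g\in C^\infty(\mathbb R^d)$. On $\Omega=\{\nabla g\ne0\}$, the flow is
$$\dot\theta_t=-v_t,\qquad v=\nabla f+\lambda\nabla g,\qquad \lambda=\frac{[\phi-\nabla f^\top\nabla g]_+}{\|\nabla g\|^2},\tag{1}$$
with the barrier
$$\phi=\min\{\alpha(g-\hat g),\ \beta\|\nabla g\|^2\},\qquad \alpha,\beta>0,\quad\hat g\le\inf g.\tag{2}$$
We allow $\hat g=-\infty$, which gives the barrier $\beta\|\nabla g\|^2$ of Cao et al. (2025).

The field $v$ is locally Lipschitz on $\Omega$, and $\|v\|\le\|\nabla f\|+\beta\|\nabla g\|$. A *trajectory* is a maximal solution in $\Omega$, defined on $[0,T)$ with $T\le\infty$. Its limits are taken as $t\to T$. Along it, $\dot g\le-\phi<0$, with equality in the first inequality when $\lambda>0$.

At a critical point $\theta^*$ of $g$, write
$$a=\nabla f(\theta^*),\qquad H=\nabla^2g(\theta^*).$$
The point is a *strict saddle* if $H\not\succeq0$. It is a *lexicographic KKT point* if $a+H\omega=0$ for some $\omega$. It is *regular*, or Morse–Bott, if the nearby critical points form a smooth manifold $M$ whose tangent space at $\theta^*$ is $\ker H$.

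Regularity follows from the constant rank assumption of Gong et al. (2021). It also follows from the local error bound $\operatorname{dist}(\theta,\{\nabla g=0\})\le C\|\nabla g(\theta)\|$ of Hsieh et al. (2024) and Cao et al. (2025). Indeed, on the local manifold $\{\nabla g\in\ker H\}$, the gradient is $o(1)$ times that distance, so the bound forces it to vanish.

## 3 Main Results

### 3.1 Second-Order Guarantees

**Theorem 3.1.** *For almost every $\theta_0\in\Omega$, if the trajectory converges to a regular critical point $\theta^*$ with $Ha\ne0$, then:*

*i) $H\succeq0$, and hence $\theta^*$ is a local minimizer of $g$.*

*ii) If $\operatorname{rank}H\ge2$, then $T=\infty$.*

*iii) If $T=\infty$, then $f|_M$ has zero gradient and positive semidefinite Hessian at $\theta^*$.*

A regular limit reached in infinite time is always a KKT point, by (5) below. For such a limit, $Ha\neq0$ just means $a\ne0$. The next result needs no regularity.

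**Theorem 3.2.** *For almost every $\theta_0\in\Omega$, the following holds. Suppose the trajectory converges to a critical point $\theta^*$ with $a\ne0$, and either $\theta^*$ is a lexicographic KKT point or $v_t\to0$. Then $\xi^\top H\xi\ge0$ for all $\xi\perp a$. In particular, $H$ has at most one negative eigenvalue.*

Regularizing towards a random anchor gives a guarantee that does not presuppose convergence.

**Corollary 3.3.** *Assume $g$ has bounded sublevel sets and only regular critical points, and let $f=\|\theta-\bar\theta\|^2$. For almost every $\bar\theta$, almost every trajectory with $T=\infty$ converges to a local minimizer of $g$ that is a strict local minimizer of $f|_M$. If also $d\ge2$ and every critical manifold has dimension below $d/2$, then almost every trajectory has $T=\infty$.*

### 3.2 Harmful Regularizers

Neither hypothesis on $\theta^*$ in Theorem 3.1 can be removed.

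**Theorem 3.4.** *Fix $\beta>0$.*

*i) Let $H$ be symmetric with eigenvalues of both signs, and let $Ha=0$. There are smooth $f,g$ for which a nonempty open set of initial points converges to regular critical points with $(\nabla f,\nabla^2g)=(a,H)$.*

*ii) There are smooth $f,g$ on $\mathbb R^3$ for which a nonempty open set of initial points converges to a single strict saddle with $Ha\ne0$. This saddle is a lexicographic KKT point, $T=\infty$, and $v_t\to0$.*

A regular point with $H\preceq0$ is a local maximizer, so it is never a limit. Theorems 3.1 and 3.4(i) therefore decide, for every pair $(a,H)$, whether it forces the avoidance of regular strict saddles.

**Example 3.5** (Weight decay). Take $g=\frac12(xy-1)^2$, $f=x^2+y^2$ and $\beta=1$. On the set
$$xy<0,\qquad 4|xy|\ge(1+|xy|)(x^2+y^2),$$
we have $\nabla f^\top\nabla g\ge\|\nabla g\|^2$, so $\lambda=0$. The set is preserved by shrinking towards the origin. Hence $\theta_t=e^{-2t}\theta_0$ converges to the strict saddle $0$. This happens on a fraction of a small disk around $0$ that tends to $1/3$. Gradient flow on $g$ approaches $0$ only along the line $x=-y$.

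### 3.3 The Role of the Barrier

Removing $[\cdot]_+$ from (1), with $\phi=\beta\|\nabla g\|^2$, gives the flow of full-batch Bloop (Hsieh et al., 2024), up to a time scaling. Theorem 3.1 fails for this flow on an open set of problems.

**Proposition 3.6.** *Let $d\ge2$. Suppose $\theta^*$ is critical, $a\ne0$, and $H$ has a positive eigenvalue and is negative definite on $a^\perp$. Then the nondegenerate saddle $\theta^*$ attracts a nonempty open set under the unclipped flow.*

**Proposition 3.7.** *Replace $\|\nabla g\|^2$ in (2) by $\|\nabla g\|^\nu$ with $0<\nu<1$. Then, for all smooth $f,g$, almost no trajectory of (1) converges to a strict saddle.*

The price of the steeper barrier is an unbounded speed near saddles.

## 4 Related Works

**Dynamic barriers.** Gong et al. (2021) prove first-order guarantees in continuous time. Cao et al. (2025) give discrete-time rates, and Ahmadi et al. (2026) and Cortild et al. (2026) treat stochastic gradients. Their stationarity notions allow saddles of $g$. Zhang et al. (2026) argue that general bilevel problems require lower-level second-order stationarity. We know of no earlier second-order guarantee for (1).

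**Saddle avoidance.** Gradient descent avoids strict saddles, isolated or not (Panageas and Piliouras, 2017; Lee et al., 2019). Murray et al. (2019) treat normalized gradient flow, which is discontinuous but has the same orbits as gradient flow. The closest technique is that of Achour et al. (2025), who blow up degenerate saddles of gradient flows. We blow up in $\nabla g$, and we meet an attracting-or-neutral linearization at which avoidance still holds (Lemma 6.3).

**Other tools.** Our cone arguments follow the classical stable manifold method (Shub, 1987). The homogeneous control functions in Lemma 6.1 are inspired by Kurdyka et al. (2000), and its self-similar energy by Giga and Kohn (1985). Theorem 3.4 uses stabilization by periodic coefficients, as in vibrational control (Meerkov, 1980).

## 5 Conclusion

Prescribing the descent of the loss does not by itself preserve saddle avoidance. At regular saddles with indefinite Hessian, $\nabla^2g\,\nabla f\ne0$ is the exact condition on $(\nabla f,\nabla^2g)$ that does. Our results concern continuous time, up to the first contact with the critical set. Our traps for (1) with $a\ne0$ use flat functions, and we leave open whether analytic ones exist.

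## 6 Proofs

Write $\rho=\|\nabla g\|$, $n=\nabla g/\rho$ and $P_n=I-nn^\top$, so that $v=\nabla f+[\phi/\rho-n^\top\nabla f]_+n$. At $\theta^*$, let $\Pi$ be the orthogonal projection onto $\operatorname{ran}H$, let $H^+$ be the pseudo-inverse, and set
$$b=\Pi a,\qquad e=-H^+b,\qquad\sigma=b^\top H^+b=e^\top He.$$
The letters $c,C$ denote positive constants.

**Null sets.** Lift trajectories by $\iota(\theta)=(\theta,\rho,n)$. Call $(\theta^*,0,n_*)$ *avoided* if it has a neighborhood $B$ such that only a null set of initial points have lifts that eventually stay in $B$ with $\rho\to0$. Countably many such neighborhoods cover the avoided points, so almost no lift converges to an avoided point.

Finite-time flow maps are locally bi-Lipschitz. By restarting at rational times, we may therefore assume, when proving avoidance, that any property holding eventually holds from $t=0$. The sets of initial points that arise are Borel.

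**Expanding forms.** If a matrix $A$ has an eigenvector $\xi$ with real eigenvalue $m>0$, there are a quadratic form $Q$ and $\gamma>0$ with
$$Q(\xi)>0,\qquad \nabla Q(x)^\top Ax\ge\gamma Q(x)+c\|x\|^2.\tag{3}$$
To see this, choose $\gamma\in(0,2m)$ so that $A-\gamma I/2$ is hyperbolic, and subtract Lyapunov forms on its unstable and stable subspaces. This gives the second inequality, and taking $x=\xi$ gives the first.

**Regular points.** Let $\pi$ be the nearest-point projection onto $M$. Apply the Morse lemma with parameters (Hörmander, 1985, Appendix C.6) on the fibers of $\pi$. It gives smooth coordinates $(z,w)\in\ker H\times\operatorname{ran}H$, centered at $\theta^*$ with identity derivative, such that $z$ depends only on $\pi(\theta)$ and
$$g=g(\theta^*)+\tfrac12w^\top Hw.\tag{4}$$
Thus $\rho\asymp\|w\|$, and $n$ is within $O(\rho)$ of the normal space of $M$ at $\pi(\theta)$. Consequently,
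$$\tfrac{d}{dt}\pi(\theta_t)=-\nabla_Mf(\pi(\theta_t))+O(\rho).\tag{5}$$

### 6.1 Proof of Theorem 3.1

*Proof of Theorem 3.1.* Discard the null set of trajectories whose lifts converge to avoided points. Lemma 6.1 below leaves two cases, (I) and (S).

In case (I), $T<\infty$, and Lemma 6.2(b) forces $\operatorname{rank}H=1$. Then $n_*^\top H^+n_*\ne0$, so $\mu=0$ and $a^\top Ha=\kappa\,a^\top n_*\ge0$. Since $Ha\ne0$, we get $H\succeq0$. All three claims hold.

In case (S), the direction of $w_t$ tends to that of $e$. Since $g(\theta_t)>g(\theta^*)$, (4) gives $\sigma\ge0$. By Lemma 6.2(a), $H$ is positive semidefinite on $b^\perp$, and Lemma 6.3 then excludes $\sigma=0$. Hence $\mathbb R^d=\mathbb Re\oplus b^\perp$ is an $H$-orthogonal decomposition with $e^\top He>0$, and $H\succeq0$.

In this case $\lambda>0$ eventually, so $\dot g=-\phi\ge-C(g-g(\theta^*))$ and $T=\infty$. Convergence and (5) give $\nabla_Mf(\theta^*)=0$. Lemma 6.4 gives the Hessian condition. $\square$

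**Lemma 6.1.** *Suppose a trajectory converges to a critical point $\theta^*$ with $b\ne0$, and either $\theta^*$ is regular or $a=b$. Then $n_t\to n_*\in\operatorname{ran}H$. With $\mu=[-a^\top n_*]_+$ and $v_*=a+\mu n_*$, one of the following holds:*

*(S) Sliding: $n_*=-b/\|b\|$.*

*(I) Impact: $T<\infty$, $Hv_*=\kappa n_*$ for some $\kappa>0$, and $\mu\,n_*^\top H^+n_*=0$.*

*Proof.* Put $p=\nabla g(\theta_t)$, $y=H^+p$, $q=(I-\Pi)p$ and $\varepsilon=\|\theta_t-\theta^*\|$. Define
$$V=b+[-b^\top n]_+n=:b+\ell p.$$
This is a Lipschitz function of $n$ that vanishes only at $n^\circ=-b/\|b\|$. It satisfies $b^\top V=\|V\|^2$, $p^\top V\ge0$ and $\ell p^\top V=0$.

Either hypothesis gives $(a-b)^\top n=O(\varepsilon)$, so $\dot p=-HV+O(\varepsilon)$. With $F=b^\top y$, we obtain
$$\dot y=-\Pi V+O(\varepsilon),\qquad\dot q=O(\varepsilon),\qquad\dot F=-\|V\|^2+O(\varepsilon).\tag{6}$$

**Case 1: $\liminf\|V\|=0$.** Let $r=\|y+q\|\asymp\rho$, and let primes denote derivatives in the time $\int dt/r$. This time tends to infinity because $(\log r)'$ is bounded. Also, $n'$ is bounded.

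To prove $n\to n^\circ$, it suffices to find $\eta>0$ and a continuous function $L(n)$, on a compact set containing the tail of $n_t$, such that
$$L(n^\circ)=0,\qquad L'\le-c\|V\|^2+o(1)\quad\text{whenever }|L|\le\eta.\tag{7}$$
Indeed, each level $\pm\delta$ with $0<\delta\le\eta$ is then eventually crossed only downwards. Since $n^\circ$ is a limit point, $L\to0$. If $\|V\|\ge2\delta$ at arbitrarily late times, then $\|V\|\ge\delta$ on intervals of fixed length. On each, $L$ drops by a fixed amount, contradicting $L\to0$.

Set $\Phi=F/r$ and $G=y^\top Hy$. By (6) and direct expansion,
$$\Phi'=-\|V\|^2+\Phi\,\frac{y^\top V}{r}+o(1),\qquad V^\top H^+V=\sigma+\ell(F+y^\top V).\tag{8}$$
Also, $\Phi(n^\circ)=-\sigma/\|e\|$.

Suppose $\sigma=0$. Near $n^\circ$, $\ell r$ is bounded below, so (8) gives $y^\top V/r=-\Phi+O(\|V\|^2)$. This estimate is trivial away from $n^\circ$. Hence $\Phi'\le-(1-C|\Phi|)\|V\|^2+o(1)$, and $L=\Phi$ satisfies (7).

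Suppose $\sigma\ne0$. On a narrow band around $\Phi=0$ we eventually have $\Phi'\le-c$. So $\Phi$ is eventually bounded away from zero, and it has the sign of $-\sigma$. The bounded quantity $\Xi=\|q\|^2/F^2$ satisfies
$$\Xi'=2\Xi\|V\|^2/\Phi+o(1).$$
On $\{\Xi\ge\delta\}$, the right side eventually has a fixed sign and is bounded away from zero. Boundedness therefore forces $\Xi\to0$. It follows that $\dot G=-2(p-q)^\top V+o(r)\le o(r)$, so $\Theta=G/F^2$ satisfies
$$\Theta'\le2\Theta\|V\|^2/\Phi+o(1).$$
Since $\Theta(n^\circ)=1/\sigma$, (7) holds for $L=\Theta-1/\sigma$ and $\eta=1/(2|\sigma|)$. This proves (S).

**Case 2: $\liminf\|V\|>0$.** By (6) and $p\to0$, we have $T<\infty$ and $\|y\|\asymp T-t$. Moreover, $\varepsilon=O(T-t)$ and $q=O((T-t)^2)$. Put $u=y/(T-t)$ and $s=-\log(T-t)$. Then
$$\frac{du}{ds}=u-\bar V(u)+O(e^{-s}),\qquad\bar V(u)=b+l(u)Hu,\qquad l(u)=\frac{[-b^\top Hu]_+}{\|Hu\|^2}.$$
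Taylor expansion gives $0<g(\theta_t)-g(\theta^*)=\frac12y^\top Hy+O(\varepsilon^3)$, so $u^\top Hu\ge-O(e^{-s})$. Therefore,
$$\begin{aligned}\frac{d}{ds}\Big(b^\top u-\tfrac12\|u\|^2\Big)&=-\|u-\bar V\|^2-l\,u^\top Hu+O(e^{-s})&&//\text{using } l\,(Hu)^\top\bar V=0\\&\le-\|u-\bar V\|^2+O(e^{-s}).\end{aligned}$$
Thus $\|u-\bar V\|^2$ is integrable. It is also Lipschitz in $s$, so it tends to zero. Every limit point of $u$ satisfies
$$(I-lH)u=b,\qquad l\,u^\top Hu=0.$$
Such an $l$ is zero, the reciprocal of an eigenvalue, or a root of $b^\top H(I-lH)^{-2}b$. This rational function has a pole, so it is nonzero. There are finitely many possible values, and continuity gives $l(u)\to l_*$.

Let $E=\ker(I-l_*H)$. The component of $u$ orthogonal to $E$ converges. If $E\ne0$, then $b\perp E$ and $u^\top Hu\to0$, so the norm of the component $u_E$ converges. Moreover,
$$du_E/ds=(1-l/l_*)u_E+O(e^{-s}).$$
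If the limiting norm is positive, the direction of $u_E$ thus has an integrable derivative. In all cases $u\to u_*=\bar V(u_*)\ne0$, which gives (I) with $\kappa=\|Hu_*\|$. $\square$

**Lemma 6.2.** *For a critical point $\theta^*$, the point $(\theta^*,0,n_*)$ is avoided if either:*

*(a) $n_*$ equals $-a/\|a\|$ or $-b/\|b\|$, and $H$ is not positive semidefinite on $n_*^\perp$; or*

*(b) $n_*\in\operatorname{ran}H$ satisfies the equations in (I), and $\operatorname{rank}H\ge2$.*

*Proof.* Define $\mu,v_*$ as in Lemma 6.1. In the time $\int dt/\rho$, which tends to infinity when $\rho\to0$, nearby lifts solve
$$\theta'=-\rho v,\qquad\rho'=-\rho\,n^\top\nabla^2g\,v,\qquad n'=-P_n\nabla^2g\,v,\tag{9}$$
where $v=\nabla f+[\beta\rho-n^\top\nabla f]_+n$. This formula for $v$ is valid in every case below. Either $H\not\succeq0$, so that $g(\theta^*)>\hat g$, or $a^\top n_*>0$, so that $\lambda=0$ nearby.

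Regard $(\theta,\rho,n)$ as independent variables, using a chart of the sphere, and let $P=P_{n_*}$. Suppose a quadratic form $Q$ satisfies

- $Q(0,0,PH\xi)>0$ for some $\xi$, and
- $Q(\Delta)'\ge\gamma Q(\Delta)$, with $\gamma>0$, for differences $\Delta$ of solutions near $(\theta^*,0,n_*)$.

Two solutions that stay nearby forever must have $Q(\Delta)\le0$. On the other hand, $\rho\,D\iota(\theta)\xi\to(0,0,PH\xi)$ as $\iota(\theta)\to(\theta^*,0,n_*)$. Hence, on each line parallel to $\xi$, the initial points whose lifts stay nearby are isolated. Fubini's theorem gives avoidance.

It remains to find $Q$. Our point is an equilibrium of (9) with $Hv_*=\kappa n_*$, where $\kappa=0$ in (a). The Jacobian is block triangular and preserves the $n$-directions. Its $(\theta,\rho)$-block has eigenvalues $0$ and $-\kappa$. On the branch $\lambda=0$, its $n$-block is $\kappa I$. On the branch $\lambda>0$, this block is
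$$J\eta=\kappa\eta-PH\big(\mu\eta-(a^\top\eta)n_*\big),\qquad\eta\perp n_*.$$
Both blocks preserve $W=\operatorname{ran}(PH)$. When $a^\top n_*\ne0$, the field is smooth, so by (3) it suffices to find a positive eigenvalue on $W$.

*Case (a).* Here $\mu>0$. Take an eigenvector $\eta$ of $PH|_{n_*^\perp}$ with negative eigenvalue. It lies in $W$, and $a^\top\eta=0$ for either choice of $n_*$. Hence $J\eta=-\mu PH\eta$ is a positive multiple of $\eta$.

*Case (b), $a^\top n_*<0$.* Now $W=\operatorname{ran}H\cap n_*^\perp$ contains $h=H^+n_*\ne0$. Since $h^\top Hh=0$, $H$ is indefinite. For $\eta\in W$ we have $a^\top\eta=v_*^\top\eta=\kappa h^\top\eta$. Therefore $h^\top J\eta=2\kappa h^\top\eta$, and $2\kappa$ is an eigenvalue on $W$.

*Case (b), $a^\top n_*>0$.* The block is $\kappa I$, and $W\ne0$ by the rank assumption.

*Case (b), $a^\top n_*=0$.* Here $Ha=\kappa n_*$ and $a^\top Ha=0$, so $H$ is indefinite. Differences satisfy $\Delta'=(A+o(1))\Delta$, where $A$ is a convex combination of the two Jacobians. Its $n$-block is $\kappa I+sN$, with $s\in[0,1]$ and $N=PHn_*a^\top$.

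Since $N^2=\kappa N$, some Euclidean norm $|\cdot|_1$ makes $N/\kappa$ an orthogonal projection. Choose a Euclidean norm $|\cdot|_2$ in which the common $(\theta,\rho)$-block has growth rate at most $\kappa/4$. Write $\Delta=(\zeta,\eta)$ and $Q=|\eta|_1^2-K|\zeta|_2^2$. Then
$$\nabla Q^\top A\Delta-\kappa Q\ge\kappa|\eta|_1^2-C|\eta|_1|\zeta|_2+\tfrac12\kappa K|\zeta|_2^2.$$
This is positive definite for large $K$, uniformly in $A$. As $W\neq0$, this $Q$ has both required properties. $\square$

The next two lemmas use polar coordinates at a regular point with $b\ne0$. Normalize $g(\theta^*)=0$, and write $w=r(e+\xi)$ with $\xi$ in a complement of $e$ in $\operatorname{ran}H$. By (4), $n$ and $\rho/r$ extend smoothly to $(z,r,\xi)$ near zero. The origin corresponds to $n_*=-b/\|b\|$, and nearby $v=P_n\nabla f+(\phi/\rho)n$. At $z=r=0$, the vector $n$ is parallel to $-b+H\xi$, so
$$\dot w=-P_nb=-PH\xi+O(\|\xi\|^2),\qquad P=P_{n_*}.\tag{10}$$

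**Lemma 6.3.** *If $\theta^*$ is regular, $b\ne0$, $\sigma=0$, and $H$ is positive semidefinite on $b^\perp$, then $(\theta^*,0,-b/\|b\|)$ is avoided.*

*Proof.* 1) *Normal form.* Since $e^\top He=0$ and $He\ne0$, $H$ is indefinite, so $\phi=\beta\rho^2$ nearby. Let $e_1=H^+e$ and $\mathcal U=\operatorname{ran}H\cap\{b,e\}^\perp$. Then $b^\top e_1=-\|e\|^2$ and $PHe_1=e$.

The operator $K=PH|_{\mathcal U}$ preserves $\mathcal U$ and is symmetric positive semidefinite. It is definite, because $PHU=0$ implies $U\parallel e$. Write $\xi=Xe_1+U$ with $U\in\mathcal U$. At $z=r=0$, up to $O(\|\xi\|^2)$, (10) gives
$$\dot r=-X,\qquad r\dot X=0,\qquad r\dot U=-KU,\qquad g/r^2=\|e\|^2X.$$
Put $Y=\sqrt\phi$ and $\chi=g/Y^2$. Since $Y/r$ is smooth and positive, $x=(z,Y,U,\chi)$ is a smooth coordinate system near zero. In it,
$$\dot z=Z(x),\qquad\dot Y=R(x),\qquad Y\dot U=S(x),\qquad\dot g=-Y^2.$$
The functions $Z,R,S$ are smooth. At zero, $R=0$, $S=0$, $\partial_\chi R<0$, $\partial_\chi S=0$ and $\partial_US\prec0$.

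Work in the ball $\|x\|<\delta$, with all constants independent of $\delta$. Choose $0<c_0\le C_0$ such that $\partial_\chi R\le-c_0$, the symmetric part of $\partial_US$ is at most $-c_0I$, and $Z,R,S$ are $C_0$-Lipschitz.

2) *One trajectory.* Suppose a trajectory stays in the ball with $Y\to0$. Since $|\dot Y|\le C\delta$,
$$g(\theta_t)=\int_t^TY^2\,dt'\ge\frac{Y^3}{C\delta},\qquad\text{that is,}\qquad Y\le C\delta\chi.\tag{11}$$
In the time $\int dt/Y$, which tends to infinity, we have $\chi'=-Y-2\chi R=O(\delta\chi)$ and $U'=S$. Hence $\|S\|'\le-c_0\|S\|+C\delta\chi$. For small $\delta$, this gives $(\|S\|/\chi)'\le-\frac{c_0}2\|S\|/\chi+C\delta$. Eventually, therefore,
$$\|S\|\le C\delta\chi.\tag{12}$$

3) *Two trajectories.* Let $x,\tilde x$ be two such trajectories that satisfy (12) from $t=0$. Put $y=\tilde Y-Y$ and $D=\chi-\tilde\chi$, and let $\Delta z,\Delta U$ be the other differences. Set $L=7C_0/c_0$ and $\eta=c_0/(4C_0)$. We claim that, for small $\delta$, the conditions
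$$g>\tilde g,\qquad\|\Delta z\|<Ly,\qquad\|\Delta U\|<\eta D\tag{13}$$
persist while both trajectories exist.

Under (13), $D\ge\tilde\chi(\tilde Y^2/Y^2-1)\ge2\tilde\chi y/Y$. Thus (11) gives $y\le C\delta D$, and
$$\dot y\ge c_0D-C_0\big(\eta D+(1+L)y\big)\ge\tfrac12c_0D,\qquad\|\Delta\dot z\|\le3C_0D<L\dot y.$$
Also, $\frac{d}{dt}(g-\tilde g)=\tilde Y^2-Y^2>0$. So the first two conditions improve with time. For the third,
$$\begin{aligned}Y\dot D&=2(\tilde\chi\tilde R-\chi R)-2\tilde\chi\tilde R\,y/\tilde Y=O(\delta D),\\ Y\Delta\dot U&=\tilde S-S-\tilde S\,y/\tilde Y,\\ Y\tfrac d{dt}\|\Delta U\|&\le-c_0\|\Delta U\|+C\delta D.\qquad//\text{using (12) and }\partial_\chi S=O(\delta)\end{aligned}$$
Hence $\|\Delta U\|-\eta D$ would be strictly decreasing at its first zero, which is impossible. This proves the claim.

Under (13), $g$ stays above the initial value of $g-\tilde g$, which is positive. But $Y<\tilde Y$ forces $g=\chi Y^2\to0$ as $t\to\min(T,\tilde T)$. So no two of these trajectories satisfy (13). Each line on which $z$, $U$ and $g+Y$ are constant therefore contains at most one of their initial points. Fubini's theorem completes the proof. $\square$

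**Lemma 6.4.** *Suppose $\theta^*$ is regular, $H\succeq0$, $a=b\ne0$, and the Hessian of $f|_M$ has a negative eigenvalue at $\theta^*$. Then $(\theta^*,0,-b/\|b\|)$ is avoided.*

*Proof.* Take $\xi=U\in\operatorname{ran}H\cap b^\perp$, on which $PH$ is positive definite. Use the coordinates $Y=\sqrt g$, $\zeta=(z,Y)$ and $x=(\zeta,U)$. The function $\psi=\phi/Y^2$ is Lipschitz in $x$. By (5) and (10),
$$\dot z=Z_0(z)+YZ_1(x),\qquad\dot Y=-\tfrac12\psi(x)Y,\qquad Y\dot U=S(x)=S_0(x)+YS_1(x).$$
Here $Z_0$ represents $-\nabla_Mf$, and $Z_1,S_1$ are Lipschitz. The function $S_0$ is smooth, with $S_0(0)=0$ and $\partial_US_0(0)\prec0$.

Work in a ball of small radius $\delta$. Trajectories that stay there have $T=\infty$. In the time $\int dt/Y$, they satisfy $\|S\|'\le-c\|S\|+CY$ and $Y'=O(Y^2)$. So eventually $\|S\|\le CY$. For two trajectories with this bound,
$$Y\tfrac d{dt}\|\Delta U\|\le-c\|\Delta U\|+C\|\Delta\zeta\|,\qquad\Delta\dot\zeta=A\Delta\zeta+O(\delta\|\Delta x\|).$$
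The matrix $A$ is block triangular with a block $-\nabla_M^2f(\theta^*)$. It therefore has an eigenvector $\zeta_+$ with positive eigenvalue.

For small $\delta$, the cone $\|\Delta U\|\le(2C/c)\|\Delta\zeta\|$ is invariant. Inside it, $Q(\Delta\zeta)$ from (3) grows exponentially once it is positive. Each line parallel to $(\zeta_+,0)$ thus contains at most one initial point of such a trajectory, and Fubini's theorem applies. $\square$

### 6.2 Proof of Theorem 3.2

*Proof of Theorem 3.2.* Discard the same null set as before. If $v_t\to0$, then $n_t\to-a/\|a\|$ because $\lambda\ge0$, and Lemma 6.2(a) gives the result.

If $\theta^*$ is a KKT point, then $a=b$ and Lemma 6.1 applies. Case (S) is again covered by Lemma 6.2(a). In case (I), the argument in Section 6.1 gives $H\succeq0$ without using regularity. $\square$

### 6.3 Proof of Corollary 3.3

*Proof of Corollary 3.3.* The critical set is a locally finite union of disjoint compact manifolds of dimension below $d$. Almost every $\bar\theta$ lies outside it and makes each $f|_M$ a Morse function (Milnor, 1963, Theorem 6.6).

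Trajectories are bounded and have bounded speed. If $T=\infty$, then $\int\phi\,dt<\infty$ gives $\phi\to0$, so the trajectory approaches one component $M$. Let $g_M$ be the value of $g$ there. Eventually $0<g-g_M\le C\rho^2$ and $\phi\ge c\rho^2$. Hence $\frac d{dt}\sqrt{g-g_M}\le-c\rho$, and $\int\rho\,dt<\infty$. By (5),
$$\tfrac d{dt}f(\pi(\theta_t))=-\|\nabla_Mf\|^2+O(\rho).$$
Thus $\|\nabla_Mf\|^2$ is integrable and Lipschitz in time, so it tends to zero. Since $f|_M$ has finitely many critical points, $\theta_t$ converges. At the limit, $0\ne a\in\operatorname{ran}H$, and Theorem 3.1 applies.

Finally, $Ha=0$ means $\bar\theta\in\theta^*+T_{\theta^*}M$. If $2\dim M<d$, these affine spaces have a null union. A trajectory with $T<\infty$ converges to a critical point, where $\operatorname{rank}H>d/2\ge1$. Theorem 3.1(ii) excludes this almost surely. $\square$

### 6.4 Proof of Theorem 3.4

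Both constructions work in arbitrarily small neighborhoods of a strict saddle. We may therefore take $\phi=\beta\|\nabla g\|^2$, and modify $g$ far away so that it is bounded below.

*Proof of i).* Let $g=\frac12\theta^\top H\theta$. If $a=0$, take $f=K\|\theta\|^2/2$. For large $K$, the open cone $K\theta^\top H\theta>\beta\|H\theta\|^2$ is nonempty. On it, $\lambda=0$ and $\theta_t=e^{-Kt}\theta_0$.

If $a\ne0$, put $z=-a^\top\theta$ and $w=\Pi\theta$. Take $u,\varrho,\mathcal B$ from Lemma 6.5 below, applied on $\operatorname{ran}H$. With $l_k=\frac1k-\frac1{k+1}$, define
$$h(-1/k+l_ks)=\|a\|^2\varrho^kl_k^{-1}u(s),\qquad0\le s\le1,\quad k\ge1,$$
and $h=0$ elsewhere. This function is smooth and flat at zero. For $f=-z+h(z)^\top w$, the flow is
$$\dot z=\|a\|^2\big(1-h'(z)^\top w\big),\qquad\dot w=-\mathcal V(h(z),w)+O(\|w\|),$$
with $\mathcal V$ as in Lemma 6.5. The other kernel coordinates are constant.

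On the $k$-th interval, $\hat w=\varrho^{-k}w$ satisfies $d\hat w/ds=-\mathcal V(u(s),\hat w)+o(1)$ as $k\to\infty$, uniformly on compact sets away from zero. For large $k$, the flow therefore carries $\{z=-1/k,\ w\in\varrho^k\mathcal B\}$ into the corresponding set for $k+1$. These sections are crossed transversally. So an open set converges to points with $z=0$ and $w=0$, where $\nabla f=a$. $\square$

**Lemma 6.5.** *Let $H$ be symmetric, invertible and indefinite, and define*
$$\mathcal V(u,w)=u+\frac{[-u^\top Hw]_+}{\|Hw\|^2}Hw.$$
*There are a smooth control $u$ with compact support in $(0,1)$, a number $\varrho\in(0,1)$ and a closed ball $\mathcal B$ such that every solution of $\dot w=-\mathcal V(u(s),w)$ starting in $\mathcal B$ avoids zero on $[0,1]$ and ends in the interior of $\varrho\mathcal B$.*

*Proof.* Let $\Sigma$ be a connected component of $\{w^\top Hw=1\}$. Consider the matrices $Hwy^\top$ with $w\in\Sigma$ and $y\perp w$. We have $\operatorname{tr}(AHwy^\top)=0$ for all of them exactly when $AHw\parallel w$ on an open cone, that is, when $AH$ is scalar. So they span the hyperplane $\{X:\operatorname{tr}(H^{-1}X)=0\}$. Since $H$ is indefinite, this hyperplane contains a symmetric negative definite matrix
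$$X=\textstyle\sum_jHw_jy_j^\top.$$

At each $w_j$, start an arc in $\Sigma$ of duration $\delta$ with initial velocity $-\|Hw_j\|^2H^{-1}y_j$. For $\epsilon>0$, the control $u=-\dot w-\epsilon Hw$ realizes this arc with $u^\top Hw<0$. The variational equation along it has the matrix
$$-Hw(H\dot w)^\top/\|Hw\|^2+O(\epsilon).$$
The product of the derivatives of the flow over these arcs is $I+\delta X+O(\delta^2)+O(\epsilon)$. Choose $\delta$ and then $\epsilon$ so that its norm is below some $\varrho<1$. Rescaling an arc and its control leaves this product unchanged.

Join the arcs into a loop in $\Sigma$. Multiply the loop by a factor that decreases from $1$ to $\varrho$, is constant on the short arcs, and has negative derivative on the joining arcs. On the joining arcs, take $u=-\dot w$. Then $u^\top Hw>0$, so the derivative of the flow over them is the identity.

The resulting map sends its base point $w_0$ to $\varrho w_0$, with derivative of norm below $\varrho$. It therefore sends a small closed ball $\mathcal B$ around $w_0$ into the interior of $\varrho\mathcal B$. Rescale time to $[0,1]$, using the homogeneity of $\mathcal V$ in $u$. By Grönwall's inequality, the inclusion survives smooth, compactly supported approximation of $u$ in $L^1$. $\square$

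*Proof of ii).* For $z>0$, put $s=1/z$ and $E=\exp(-s)$. Given smooth $1$-periodic functions $h_1(s),h_2(s)$, define
$$f=y+\frac{z^3}3-h_1Ex,\qquad g=-\frac{y^2}2+\Big(\frac12+\frac\beta4\Big)E^4+h_1E^3x+\frac12h_2E^2x^2.$$
Terms containing $E$ are set to zero for $z\le0$. Both functions are smooth. At the origin, $a=(0,1,0)$ and $H=\operatorname{diag}(0,-1,0)$.

Put $X=x/E$, $Y=y/E^2$ and $G=g/E^4$, so that
$$Y^2=1+\beta/2+2h_1X+h_2X^2-2G.$$
On compact sets of $(X,Y)$ with $Y>0$, direct differentiation gives
$$\|\nabla g\|^2=E^4\big(Y^2+O(E^2)\big),\qquad\lambda=\frac{1+O(E^2)}{E^2Y},\qquad\dot s=1+O(s^4E^2).$$
Up to terms that vanish uniformly as $s\to\infty$, the flow is therefore
$$\frac{dX}{ds}=X+h_1-\frac{h_1+h_2X}{Y},\qquad\frac{dG}{ds}=4G-\beta Y^2.\tag{14}$$
This periodic system has the equilibrium $(X,G)=(0,\beta/4)$, where $Y=1$. In the variables $(\sqrt{2\beta}X,G)$, its linearization is
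$$\begin{pmatrix}m(s)&k(s)\\k(s)&4+2\beta\end{pmatrix},\qquad m=1-h_2+h_1^2,\quad k=-\sqrt{2\beta}\,h_1.$$
We may prescribe $m$ and $k$ freely. Five short pulses at the start of each period make the monodromy arbitrarily close to
$$\operatorname{diag}(1,e^{4+2\beta})\,D_\epsilon R^{-1}\operatorname{diag}(\coth^21,1)\,R\,D_\epsilon,$$
where
$$R=\begin{pmatrix}\cosh1&\sinh1\\\sinh1&\cosh1\end{pmatrix},\qquad D_\epsilon=\operatorname{diag}(\epsilon,1),\quad\epsilon>0.$$
The middle three factors send the second coordinate axis to the first. So the product tends to zero with $\epsilon$, and we can fix $h_1,h_2$ with monodromy of norm below one.

The period map of (14) then sends a small closed ellipse around the equilibrium into its interior, with $Y$ near one throughout the period. The same holds for the true flow over every sufficiently late period. Hence, on an open set of initial points, $X,Y$ stay bounded and $\dot s\to1$. These trajectories converge to the origin with $T=\infty$. The estimate for $\lambda$ gives $v_t\to0$. $\square$

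### 6.5 Proof of Proposition 3.6

*Proof of Proposition 3.6.* The matrix $H$ has one positive and $d-1$ negative eigenvalues. Since $H^{-1}a$ is $H$-orthogonal to $a^\perp$, we have $a^\top H^{-1}a>0$.

Use (9) with $v=P_n\nabla f+\beta\rho n$. At the equilibrium $n_*=a/\|a\|$, the $n$-block is $\|a\|P_{n_*}H|_{a^\perp}\prec0$. So $n$ cannot leave a small cap around $n_*$ while $\theta$ is near $\theta^*$. In this cap,
$$g-g(\theta^*)=\tfrac12\rho^2\big(n^\top H^{-1}n+o(1)\big)\asymp\rho^2\asymp\|\theta-\theta^*\|^2.$$
Because $\dot g=-\beta\rho^2$, every trajectory that starts in the cap and close enough to $\theta^*$ stays close and converges exponentially. $\square$

### 6.6 Proof of Proposition 3.7

*Proof of Proposition 3.7.* Near a strict saddle, $\phi=\beta\rho^\nu$, $\lambda>0$, and
$$\frac1\lambda=\frac{\rho^{2-\nu}}{\beta-\rho^{1-\nu}n^\top\nabla f},\qquad\nabla\frac1\lambda=O(\rho^{1-\nu}).$$
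Thus $1/\lambda$ extends by zero to a $C^1$ function. In the time $\int\lambda\,dt$, the flow becomes $\theta'=-\nabla g-\nabla f/\lambda$. This is a $C^1$ system with an equilibrium at the saddle, where its Jacobian is $-H$. By (3) and Fubini's theorem, the points whose orbits stay nearby form a null set. A countable cover of the strict saddles completes the proof. $\square$
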